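# Query Answering with Exceptions to Guarded Existential Rules under Stable Model Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule repair restores consistency by deleting whole rules from an ontology. Wan et al. (2016) showed that for guarded existential rules this keeps query answering in 2ExpTime, under each of five preferences. We determine how far that result extends to repairs that suspend a rule only for particular objects, including Skolem terms. We consider guarded rules, with constants allowed, and safe conjunctive queries with negation. Under the two inclusion-based preferences the problem becomes 3ExpTime-complete. The lower bound needs no negation, and only one rule, with one variable, has to admit individual exceptions. The 2ExpTime bound survives, even with full negation, under the three counting preferences, and under all five if exceptions are confined to constants. We also give tight bounds for data complexity and for atomic queries over bounded-arity rules.

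## 1 Introduction

Inconsistency-tolerant query answering usually trusts the ontology and repairs the data (Arenas, Bertossi, and Chomicki 1999; Lembo et al. 2010). Wan et al. (2016) considered the opposite situation, in which the data are reliable and the rules are not. Their repairs are maximal subsets of the rules that have a stable model together with the database. Maximality refers to inclusion, cardinality, their prioritized versions, or weights. For guarded rules they proved that the combined complexity is the classical 2ExpTime in all five cases.

Deleting a whole rule, however, can discard conclusions unrelated to the conflict. We adapt their running example.

**Example 1.** Let $D=\{Cave(a),Sparrow(b)\}$ and let $\Sigma$ consist of

$$
\begin{aligned}
r_1&: Cave(x)\to\exists y\,LivesIn(y,x),Bat(y),\\
r_2&: Bat(x)\to CanFly(x),Mammal(x),\\
r_3&: Sparrow(x)\to CanFly(x),\\
r_4&: CanFly(x)\to Bird(x),\\
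r_5&: Bird(x),Mammal(x)\to\bot .
\end{aligned}
$$

One repair deletes $r_4$, so $Bird(b)$ is not entailed. It would have sufficed to suspend $r_4$ for the unnamed bat in the cave.

The natural improvement is to delete only some instances of a rule, as Eiter, Lukasiewicz, and Predoiu (2016) proposed for negation-free rules. We ask whether the theorem of Wan et al. survives this change. To control the granularity, we give each rule a *key*: the set of variables on which its exceptions may depend. Empty keys give the original semantics.

Our main result is that a single one-variable key makes inclusion-based query answering 3ExpTime-hard, already for negation-free guarded rules with constants and constraints (Theorem 1). By the time hierarchy theorem, the problem then has no polynomial-time reduction to guarded query answering under whole-rule repairs.

We match this bound for all guarded normal rules, keys and safe queries (Theorem 2). The extra exponential needs both an inclusion-based preference and exceptions on unnamed objects: without either one, the problem is 2ExpTime-complete (Theorem 3). Finally, the data complexity is $\Pi_2^p$-complete for inclusion and $\Theta_2^p$-complete for counting (Theorem 4). Table 1 collects the results.

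## 2 Preliminaries

**Databases and Rules.** A *database* is a finite set of atoms over constants. A *normal rule* $r$ has the form $\varphi(\mathbf x,\mathbf y)\to\exists\mathbf z\,\psi(\mathbf x,\mathbf z)$. Its body $\varphi$ is a conjunction of atoms and negated atoms. Its head $\psi$ is a conjunction of atoms, or $\bot$ if $r$ is a *constraint*. Rules may contain constants. A rule is *guarded* if some positive body atom, its guard, contains all its universal variables. All rule sets below are finite and guarded.

**Stable Models.** The skolemization of $r$ replaces each $z\in\mathbf z$ by $f^r_z(\mathbf x)$. An *instance* of $r$ substitutes ground terms for the variables of the skolemized rule.

Let $\Pi$ be a set of instances and $M$ a set of ground atoms. The *reduct* $\Pi^M$ drops the instances with a negated atom in $M$ and erases the negated atoms from the others. We treat $\bot$ as an atom. Then $M$ is a *stable model* of $D\cup\Pi$ if it is the closure of $D$ under $\Pi^M$ and $\bot\notin M$.

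**Queries.** A *query* is an existentially closed conjunction of atoms and negated atoms. Queries are always *safe*, meaning that each variable occurs in a positive atom. An *atomic query* is a ground atom.

**Complexity Classes.** 3ExpTime and 2ExpTime equal alternating doubly and singly exponential space, respectively (Chandra, Kozen, and Stockmeyer 1981). The class $\Theta_2^p$ is polynomial time with nonadaptive queries to NP.

**Tree Automata.** We use two-way alternating parity automata (2APTs) and one-way nondeterministic parity automata (NPTs) on labelled infinite $d$-ary trees. Every NPT is a 2APT. We need three facts.

- **(A1)** 2APTs are closed under intersection and complement, with linear growth in the number of states (Muller and Schupp 1987). NPTs are closed under projection of labels, with no new states.
- **(A2)** A 2APT with $m$ states has an equivalent NPT with $2^{\mathrm{poly}(m,d)}$ states and $\mathrm{poly}(m,d)$ priorities. It is computable in time polynomial in that state bound and the size of the given automaton (Vardi 1998).
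- **(A3)** Emptiness of an NPT of size $s$ with $p$ priorities is decidable in time $s^{O(p)}$ (Emerson and Jutla 1988).

## 3 Rule Repair Semantics with Exceptions

**Definition 1.** A *keyed ontology* is a triple $O=(\Sigma,\kappa,\preceq)$. Here $\Sigma$ is a guarded normal rule set, $\kappa$ assigns to each rule a subset of its universal variables, called its *key*, and $\preceq\,\in\{\subseteq,\subseteq_P,\le,\le_P,\le_w\}$.

A *case* is a pair $(r,\theta)$, where $\theta$ maps $\kappa(r)$ to ground terms. It *covers* the instances of $r$ whose substitutions extend $\theta$. It is *named* if all values of $\theta$ are constants. For a set $E$ of cases, $\Sigma-E$ is the set of instances not covered by a member of $E$.

Since infinitely many cases may be retained, we compare the deleted ones. Let $P=\langle P_1,\dots,P_k\rangle$ be a partition of $\Sigma$, and let $E_i$ be the set of cases in $E$ whose rule is in $P_i$. Let $w:\Sigma\to\mathbb N$ be given in binary.

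**Inclusion ($\subseteq,\subseteq_P$).** Under $\subseteq$, $E'$ is *better* than $E$ if $E'\subsetneq E$. Under $\subseteq_P$, it is better if, for some $i$, we have $E'_i\subsetneq E_i$ and $E'_j=E_j$ for all $j<i$.

**Counting ($\le,\le_P,\le_w$).** The *cost* of $E$ is $|E|$, $(|E_1|,\dots,|E_k|)$, or $\sum_{(r,\theta)\in E}w(r)$, respectively. Entries lie in $\mathbb N\cup\{\infty\}$. A set is better if its cost is lexicographically smaller.

**Definition 2.** A pair $(E,M)$ is a *solution* if $M$ is a stable model of $D\cup(\Sigma-E)$. In that case $E$ is *admissible*. A *repair* is an admissible set such that no admissible set is better. We write $\langle D,O\rangle\models Q$ if $M\models Q$ for every solution $(E,M)$ in which $E$ is a repair. The *named semantics* is defined in the same way, using only sets of named cases.

If all keys are empty, each rule has one case, and our repairs are the complements of the repairs of Wan et al.

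A finite admissible set always exists: take the cases covering an instance whose positive body lies in $D$. Hence repairs exist under $\subseteq$. They also exist under the counting preferences, because costs are well ordered. Our proofs do not assume existence under $\subseteq_P$.

**Example 2 (Example 1 continued).** Give $r_4$ the key $\{x\}$ and leave the other keys empty. Each $\subseteq$-repair deletes one of $r_1,r_2,r_5$, or the case of $r_4$ at $f^{r_1}_y(a)$. Thus $Bird(b)$ is now entailed.

## 4 Complexity Results

In combined complexity, $D$, $O$ and $Q$ are all inputs. In data complexity, only $D$ is. For lower bounds we take one priority level and unit weights, so it suffices to treat $\subseteq$ and $\le$.

### 4.1 The Lower Bound

Let $\rho$ be the rule

$$Slot(x)\to On(x)\tag{1}$$

with key $\{x\}$, and write $\rho[t]$ for its case at the term $t$.

**Theorem 1.** *Under $\subseteq$ and $\subseteq_P$, deciding $\langle D,O\rangle\models Q$ is 3ExpTime-hard. This holds for a fixed database, a fixed atomic query, and negation-free guarded rule sets containing $\rho$, whatever keys the other rules receive. With arities at most three, the problem is 2ExpTime-hard.*

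A repair will guess a computation with doubly exponentially many cells per configuration. Each guessed symbol comes with a *probe*. Switching the probe on produces a contradiction if the symbol is locally correct. A minimal repair can leave a probe off only if switching it on is inconsistent. Minimality therefore runs all these tests separately, and they can all reuse one exponentially large set of atoms to store an address.

**The Machine.** Fix a language in 3ExpTime and an input word. In polynomial time we obtain a number $n$ in unary and an alternating machine, with the word built in, that accepts from the blank tape exactly when the word is in the language. We may assume that:

- the tape is cyclic with $2^h$ cells, where $h=2^n-1$;
- every computation path halts;
- every non-halting configuration has two successors, numbered 0 and 1.

A configuration is a word over an alphabet $\Gamma$ with exactly one *head symbol*, which records the state. The initial configuration has a non-halting head symbol $s_0$ at address 0 and $\Box$ elsewhere. There are functions $\delta_0,\delta_1:\Gamma^3\to\Gamma$ such that successor $j$ of a non-halting $C$ has the symbol $\delta_j(C(a-1),C(a),C(a+1))$ at address $a$. Addresses are taken modulo $2^h$. For $\pi\in\{0,1\}^*$, let $C_\pi$ be the configuration reached by the moves $\pi$, if it exists.

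**The Rules.** Let $D=\{Conf(c),First(c),Slot(c)\}$, and let the query be a nullary atom $q$. Numbers from 0 to $h$ are written as $n$-tuples over the constants 0 and 1, and $\mathbf i$ is an $n$-tuple of variables. We abbreviate $Kids(x,y_0,y_1,\mathbf i)$ to $\mathsf K$ and $Next(x,y_0,y_1)$ to $\mathsf N$. The indices range over $s,t,t',t''\in\Gamma$, over $b,e,j\in\{0,1\}$, and over $k,g,g'\in\{-1,0,1\}$.

The first group of rules builds configurations and evaluates acceptance.

$$
\begin{aligned}
&(2)&& Conf(x)\to Lev(x,\mathbf 0)\\
&(3)&& Lev(x,\mathbf i)\to\exists y_0y_1\ \mathsf K,Lev(y_0,\mathbf i+1),Lev(y_1,\mathbf i+1)&&\mathbf i<h\\
&(4)&& \mathsf K,First(x)\to First(y_0)\\
&(5)&& Lev(x,h)\to\exists z\ Opt_s(x,z),Slot(z)\\
&(6)&& Opt_s(x,z),On(z)\to\exists p\ Sym_s(x),Has_s(x),Probe_s(x,p),Slot(p)\\
&(7)&& \mathsf K,Has_s(y_b)\to Has_s(x)\\
&(8)&& Conf(x),Has_s(x)\to Live(x)&&s\text{ non-halting}\\
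&(9)&& Live(x)\to\exists y_0y_1\ \mathsf N,Conf(y_0),Conf(y_1)\\
&(10)&& Conf(x),Has_s(x)\to Acc(x)&&s\text{ accepting}\\
&(11)&& \mathsf N,Has_s(x),Acc(y_j)\to Acc(x)&&s\text{ existential}\\
&(12)&& \mathsf N,Has_s(x),Acc(y_0),Acc(y_1)\to Acc(x)&&s\text{ universal}
\end{aligned}
$$

In (8) and (10)–(12), $s$ is a head symbol whose state has the stated kind. Schema (3) stands for $n$ rules. For each $l<n$, it takes $\mathbf i=(\mathbf u,0,1^l)$ and $\mathbf i+1=(\mathbf u,1,0^l)$, where $\mathbf u$ is a tuple of variables.

The second group runs a probe. It records the address of a cell and reads three cells of the preceding configuration.

$$
\begin{aligned}
&(13)&& Probe_s(x,p),On(p)\to Up_s(x)\\
&(14)&& \mathsf K,Up_s(y_b)\to Up_s(x),Bit_b(\mathbf i)\\
&(15)&& \mathsf N,Up_s(y_j)\to Claim_{j,s},Seek_{-1,-1}(x),Seek_{0,0}(x),Seek_{1,1}(x)\\
&(16)&& \mathsf K,Seek_{k,g}(x),Bit_e(\mathbf i)\to Seek_{k,g'}(y_b)\qquad\text{if }e+g=b+2g'\\
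&(17)&& Seek_{k,g}(x),Sym_t(x)\to Read_{k,t}
\end{aligned}
$$

The last group contains the constraints and the rules for $q$.

$$
\begin{aligned}
&(18)&& Claim_{j,s},Read_{-1,t},Read_{0,t'},Read_{1,t''}\to\bot&&\text{if }\delta_j(t,t',t'')=s\\
&(19)&& Up_\Box(c),Bit_1(\mathbf i)\to\bot\\
&(20)&& Probe_{s_0}(x,p),On(p),First(x)\to\bot\\
&(21)&& Sym_s(x),Sym_t(x)\to\bot&&\text{if }s\ne t\\
&(22)&& On(c),Acc(c)\to\bot\\
&(23)&& Probe_s(x,p),On(p)\to q\\
&(24)&& On(c)\to q
\end{aligned}
$$

The set $\Sigma$ of rules (1)–(24) is guarded, negation-free and computable in polynomial time. Let $M_E$ be the closure of $D$ under $\Sigma-E$. Then $E$ is admissible exactly when $\bot\notin M_E$, and $E'\subseteq E$ implies $M_E\subseteq M_{E'}$. So an admissible set is a repair exactly when removing any one of its members yields $\bot$.

Every $M_E$ lies inside $M_\emptyset$, which has the following shape.

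- The $Next$ atoms form a binary tree of terms $c_\pi$, with $c_\varepsilon=c$.
- Each $c_\pi$ is the root of its own binary $Kids$ tree of height $h$. Its leaves are the *cells* $\ell_{\pi,a}$. The branch taken at level $i$ is bit $i$ of $a$, with bit 0 least significant.
- The only cell satisfying $First$ is $\ell_{\varepsilon,0}$.
- For each cell and each $s$, rule (5) creates an *option* $o_{\pi,a,s}$, and rule (6) creates a *probe* $p_{\pi,a,s}$.

All these terms are distinct. Call $(\pi,a,s)$ *confirmed in $M$* if one of the following holds:

- $\pi=\varepsilon$ and $s=C_\varepsilon(a)$;
- $\pi=\pi'j$, and $s=\delta_j(t_{-1},t_0,t_1)$ for some symbols with $Sym_{t_k}(\ell_{\pi',a+k})\in M$ for $k=-1,0,1$.

**Lemma 1.** *Let $E$ be admissible, and suppose that no probe is on in $M_E$. Suppose $Sym_s(\ell_{\pi,a})\in M_E$, and put $p=p_{\pi,a,s}$. Then $\rho[p]\in E$. If $\bot\in M_{E\setminus\{\rho[p]\}}$, then $(\pi,a,s)$ is confirmed in $M_E$. The converse holds if $E$ contains only cases of $\rho$.*

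*Proof.* The instance of (6) that derives the $Sym$ atom also derives $Slot(p)$. Since $p$ is off, $\rho[p]\in E$.

Call the $Up$, $Bit$, $Claim$, $Seek$ and $Read$ atoms *signals*. There are none in $M_E$. Put $M'=M_{E\setminus\{\rho[p]\}}$. The atom $On(p)$ can be used only by (13), (20) and (23), and signals only by (14)–(19). So $M'\setminus M_E$ contains only $On(p)$, signals, and possibly $q$ and $\bot$.

The $Up$ atoms of $M'$ have index $s$ and lie on the path from $\ell_{\pi,a}$ to $c_\pi$. Hence $Bit_b(i)\in M'$ implies that bit $i$ of $a$ is $b$. Rule (15) can fire only if $\pi=\pi'j$. It then produces $Claim_{j,s}$ and starts three searches at $c_{\pi'}$.

Suppose $Seek_{k,g}(x)\in M'$, where $x$ is at level $i$ and the path to $x$ spells the number $\beta<2^i$. We claim that

$$(a\bmod 2^i)+k=\beta+2^i g .$$

At level 0 this says $k=g$. Rule (16) preserves the equation, since $2^i(e+g)=2^ib+2^{i+1}g'$. At level $h$ it gives $\beta\equiv a+k \pmod{2^h}$. Thus $Read_{k,t}\in M'$ implies $Sym_t(\ell_{\pi',a+k})\in M_E$.

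Constraints (21) and (22) have no new matches in $M'$. So $\bot$ can arise only in three ways:

- by (18), which gives the second form of confirmation;
- by (19), in which case $\pi=\varepsilon$, $s=\Box$ and $a\neq0$;
- by (20), in which case $\pi=\varepsilon$, $s=s_0$ and $a=0$.

In each case the triple is confirmed.

For the converse, suppose only $\rho$ has exceptions. Then $M_E$ contains the $Next$ atoms above $c_\pi$, the full $Kids$ trees of $c_\pi$ and its ancestors, and $First(\ell_{\varepsilon,0})$. The $Up$ signal reaches $c_\pi$ and records every bit of $a$. For each $e,g$, exactly one pair $b,g'$ satisfies $e+g=b+2g'$. So if $\pi\ne\varepsilon$, all three searches reach their cells. Confirmation then makes one of (18)–(20) fire. ∎

*Proof of Theorem 1.* We show that the machine accepts exactly when some repair $E$ has $q\notin M_E$. This suffices, as 3ExpTime is closed under complement.

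Suppose the machine accepts. Let $E$ consist of $\rho[c]$ and, for every existing $C_\pi$ and every address $a$, the cases

$$\rho[o_{\pi,a,s}]\ \text{ for } s\neq C_\pi(a),\qquad\text{and}\qquad \rho[p_{\pi,a,C_\pi(a)}].$$

By induction on $|\pi|$, $M_E$ contains $Conf(c_\pi)$ exactly when $C_\pi$ exists, and the $Sym$ atoms of its cells spell $C_\pi$. Hence $Acc(c)\in M_E$. All probes and $c$ are off, and no cell has two symbols, so $M_E$ contains neither $q$ nor $\bot$.

Removing $\rho[c]$ from $E$ yields $\bot$ by (22). Removing the case of an option yields $\bot$ by (21). Removing the case of a probe yields $\bot$ by Lemma 1. Thus $E$ is a repair.

Conversely, let $E$ be any repair with $q\notin M_E$. It may contain cases of rules other than $\rho$. It contains no case of (23) or (24), because removing such a case from $E$ adds at most $q$. Therefore all probes and $c$ are off in $M_E$. By minimality and Lemma 1, $(\pi,a,s)$ is confirmed whenever $Sym_s(\ell_{\pi,a})\in M_E$.

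*Claim.* If $Sym_s(\ell_{\pi,a})\in M_E$, then $C_\pi$ exists and $C_\pi(a)=s$.

We use induction on $|\pi|$. For $\pi=\varepsilon$, this is confirmation. Let $\pi=\pi'j$. The derivation of the atom uses $Live(c_{\pi'})$, so some cell of $c_{\pi'}$ carries a non-halting head symbol. By induction, $C_{\pi'}$ exists and is non-halting, so $C_\pi$ exists. The three symbols confirming $(\pi,a,s)$ are correct by induction, so $s=C_\pi(a)$. This proves the claim.

By the claim, $Has_s(c_\pi)\in M_E$ implies that $s$ occurs in $C_\pi$. Induction on derivations by (10)–(12) then shows that $Acc(c_\pi)\in M_E$ implies that the machine accepts from $C_\pi$.

Finally, $\rho[c]\in E$, since $Slot(c)\in D$ and $c$ is off. Removing this case must yield $\bot$, which can happen only through (22). So $Acc(c)\in M_E$, and the machine accepts.

For arity three, start from an exponential-space machine, so that $h$ is polynomial. Write the level $i$ as an index of $Lev$, $Kids$ and $Bit$ instead of an argument. The proof is otherwise unchanged. ∎

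The repair constructed above is finite. Hence the lower bound also holds if only finite repairs are considered.

### 4.2 Upper Bounds for Combined Complexity

We first encode solutions as trees. Split each skolemized existential rule $r$ into $\varphi\to A_r(\mathbf x)$ and $A_r(\mathbf x)\to\psi$, with $A_r$ fresh. The first part inherits the cases of $r$, and the second is never deleted. This only adds $A_r$ atoms to stable models.

**The Tree of Terms.** Let $K$ be the set of constants in $D$, $\Sigma$ and $Q$. The root has the *bag* $K$, and these constants are *born* there. The children of a node $u$ are the pairs $v=(r,\mathbf t)$ such that:

- $r$ is existential, and $\mathbf t$ is a tuple of values for $\mathbf x$ from the bag of $u$;
- if $u$ is not the root, $\mathbf t$ contains a term born at $u$.

The terms $f^r_z(\mathbf t)$ are born at $v$. The bag of $v$ consists of these terms, the entries of $\mathbf t$, and $K$.

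Terms born at depth $j$ have nesting depth $j$. So $\mathbf t$ determines the parent of $(r,\mathbf t)$, and no pair occurs twice. A term in a bag is either born there or belongs to the parent's bag. Consequently, the nodes containing a given set of terms form a connected subtree. If this subtree is nonempty, its top node is the root or gives birth to one of the terms.

Call an atom, case or instance *local* if its terms lie in one bag. An instance with a local guard is local. For the rules $A_r(\mathbf x)\to\psi$, this holds because $(r,\mathbf t)$ is a child of the top node containing $\mathbf t$. For the other rules, it follows from guardedness. By induction, all derivable atoms are local.

Thus dropping the non-local cases from $E$ preserves its stable models and gives a set that is at least as good. We may restrict both repairs and their competitors to local cases.

**Codes.** In each bag, let constants name themselves and number the other terms in a fixed order. The *code* of a pair $(E,M)$ of local sets labels each node with the atoms of $M$ and the cases of $E$ in its bag, written with these names. The label of $(r,\mathbf t)$ also records $r$ and the parent's names for $\mathbf t$. This determines the node's children and the translation of names between neighbours. We pad with blank nodes to obtain a full $d$-ary tree.

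Let $N$ bound the input size, $d$, the number of atoms, cases and instances in a bag, and the number of partial maps from query variables to a bag. Bags have polynomial size, so $N$ can be taken exponential. It can be taken polynomial if arities are bounded and $Q$ is atomic. There are $2^{\mathrm{poly}(N)}$ labels. We also take $N\ge 2^{l}$, where $l$ is the number of literals in $Q$.

**Lemma 2.** *There are 2APTs $\mathcal S$ and $\mathcal S_{\neg Q}$ with $\mathrm{poly}(N)$ states, computable in time $2^{\mathrm{poly}(N)}$. The first accepts exactly the codes of solutions. The second accepts exactly the codes of solutions $(E,M)$ with $M\not\models Q$.*

*Proof.* The automaton $\mathcal S$ checks the shape of the tree, and checks that neighbours agree on atoms and cases over their shared terms. By connectedness, the input is then a code.

At every node it checks that $D\subseteq M$, that $\bot\notin M$, and that $M$ satisfies all uncovered instances in the bag. This ensures that $M$ is closed under the reduct.

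It remains to check that every atom of $M$ is derivable. For each atom $\alpha$ in each label, the automaton starts a copy in a state "derive $\alpha$". The copy accepts if $\alpha\in D$. Otherwise it does one of two things:

- it moves to a neighbour whose bag contains the terms of $\alpha$;
- it chooses an uncovered instance in the current bag, with $\alpha$ in its head and no negated atom in $M$, and starts a copy for each positive body atom.

Infinite paths through these states are rejecting. By König's lemma, an accepting run yields a finite derivation of $\alpha$. Conversely, a derivation uses only local instances, and by connectedness the automaton can walk to each one. This completes $\mathcal S$.

Next we construct an NPT that checks $M\models Q$ on codes. It assigns each variable, at exactly one node, to a term born there. It remembers the assignment in the descendants whose bags contain that term. Each positive query atom must appear in the label of some node at which all its variables are assigned. No negated query atom may appear in this way at any node. Since all atoms of $M$ are local, these conditions describe exactly the matches of $Q$.

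A state stores the current partial assignment, the variables still to be assigned, and the positive atoms still to be verified. Pending tasks are partitioned among the children, and a path accepts if it eventually has none. There are $\mathrm{poly}(N)$ states. Complementing this automaton and intersecting with $\mathcal S$ gives $\mathcal S_{\neg Q}$. ∎

**Theorem 2.** *For guarded normal rules, arbitrary keys and safe queries, entailment under $\subseteq$ and $\subseteq_P$ is 3ExpTime-complete. For atomic queries and any fixed arity bound of at least three, it is 2ExpTime-complete.*

*Proof.* Hardness is Theorem 1. For membership, consider trees carrying two codes, $(E,M)$ and $(E',M')$. A 2APT with $\mathrm{poly}(N)$ states can check that $(E',M')$ is a solution and that $E'$ is better than $E$. For the comparison, it guesses a priority level $i$. It checks at every node that the sets agree on earlier levels and that $E'_i\subseteq E_i$, and it searches for a node witnessing $E'_i\ne E_i$.

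Apply (A2) and project away the second code. The resulting NPT has $2^{\mathrm{poly}(N)}$ states. It accepts the code of $(E,M)$ exactly when some admissible set is better than $E$.

Complement it and intersect with $\mathcal S_{\neg Q}$. This gives a 2APT with $2^{\mathrm{poly}(N)}$ states whose language is empty exactly when $\langle D,O\rangle\models Q$. By (A2) and (A3), emptiness is decidable in time $2^{2^{\mathrm{poly}(N)}}$. ∎

The complementation after the projection costs the extra exponential. It can be avoided in two situations.

**Theorem 3.** *For guarded normal rules, arbitrary keys and safe queries, entailment is 2ExpTime-complete*

1. *under the named semantics, for each of the five preferences;*
2. *under the unrestricted semantics, for $\le$, $\le_P$ and $\le_w$.*

*For atomic queries and any fixed arity bound of at least three, these problems are ExpTime-complete.*

*Proof.* Without negation and constraints, and with unit weights, the only repair is $\emptyset$. Classical atomic entailment for guarded rules is 2ExpTime-hard (Calì, Gottlob, and Kifer 2013). It is ExpTime-hard already at arity two, where it includes $\mathcal{ELI}$ (Baader, Brandt, and Lutz 2008). It remains to give algorithms running in time $2^{\mathrm{poly}(N)}$. By (A2), we take $\mathcal S$ and $\mathcal S_{\neg Q}$ to be NPTs.

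(1) There are at most $2^N$ sets $E$ of local named cases. For each, restrict both automata to the non-blank labels whose cases are exactly $E$, together with the blank label, and test emptiness. This tells us whether $E$ is admissible and whether it has a stable model falsifying $Q$. Pairwise comparison identifies the repairs.

(2) Charge each case to the top node containing it. This is visible in the label: either the node is the root, or the case mentions a term born there. The cost of a code is then a sum of label costs in $\mathbb N^k$, where $k=1$ for $\le$ and $\le_w$. The query is not entailed exactly when $\mathcal S_{\neg Q}$ is nonempty and has the same least cost as $\mathcal S$.

We therefore compute the least cost of a tree accepted by an NPT with $m$ states. For $I\subseteq\{1,\dots,k\}$, consider the accepted trees whose costs are finite on $I$. If there are any, take the least restriction to $I$ of their costs, and extend it by $\infty$ outside $I$ to a vector $v_I$.

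The least cost is $\min_I v_I$. Indeed, each $v_I$ is at least the cost of some accepted tree. And if $I$ is the set of finite coordinates of an optimal tree, then $v_I$ is at most its cost.

To compute $v_I$, call a state *free* if it accepts a tree all of whose labels have cost zero on $I$. This is one emptiness test per state. A tree has finite cost on $I$ exactly when only finitely many of its labels have nonzero cost on $I$. Parity acceptance ignores finite prefixes. So we must minimize over finite partial runs whose leaves carry free states.

If a state repeats along a branch of such a run, replace the upper subtree by the lower one. No coordinate increases, so depth $m$ suffices. Lexicographic order on $\mathbb N^I$ is compatible with addition, so $m$ rounds of dynamic programming over the transitions find the minimum. The numbers have $O(m\log d)+\mathrm{poly}(N)$ bits. Since $m=2^{\mathrm{poly}(N)}$ and $k\le N$, the total time is $2^{\mathrm{poly}(N)}$. ∎

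With empty keys, Theorem 3 recovers the combined upper bound of Wan et al. for guarded rules. It does not need their assumption that the query is covered.

### 4.3 Data Complexity

**Theorem 4.** *For every fixed keyed ontology and safe query, entailment is in $\Pi_2^p$ under $\subseteq,\subseteq_P$, and in $\Theta_2^p$ under $\le,\le_P,\le_w$. Both bounds are attained by fixed guarded stratified ontologies and atomic queries. The same holds for the named semantics.*

*Proof.* **Membership.** Discard facts whose relation symbols occur in neither $\Sigma$ nor $Q$. For a child $v=(r,\mathbf t)$ of the root, let $K_v$ consist of $\mathbf t$ and the constants of $\Sigma$ and $Q$. A *$v$-term* is a term born in the subtree of $v$ and built using only constants from $K_v$.

By guardedness and induction on derivations, each derivable atom is over $K$, or is over $K_v$ and the $v$-terms for a single $v$. The same holds for instances with derivable guards and for the cases covering them. As with non-local cases, we can ignore all others.

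What remains splits into a polynomial-size *root part* over $K$ and, for each $v$, a *$v$-part* of objects containing a $v$-term. The $v$-part interacts with the rest only through the constant-size set $J_v$ of atoms and cases over $K_v$. Up to renaming constants, there are finitely many $v$-parts.

A *piece* $(E_v,M_v)$ selects cases and atoms from the $v$-part and $J_v$. Let $R_v$ be the reduct, with respect to $M_v$, of the uncovered instances of the $v$-part. The *profile* of the piece records:

1. its restriction to $J_v$;
2. whether $M_v$ is the closure of $M_v\cap J_v$ under $R_v$;
3. for each set $X$ of atoms in $J_v$, the atoms of $J_v$ derivable from $X$ by $R_v$;
4. for each map from the query variables to $K_v\cup\{\mathit{in},\mathit{out}\}$, whether the *in* variables can be assigned $v$-terms so that all literals containing them hold in $M_v$. Here an atom with an *out* variable counts as false.

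There are finitely many profiles. Given a selection $(E_0,M_0)$ in the root part and a profile for each $v$, we can test in polynomial time whether they describe a solution. The profiles must agree with the root selection, item 2 must always hold, and $\bot\notin M_0$. In addition, $M_0$ must be the closure of $D$ under the reduct of the uncovered root instances and the operators in item 3.

We can also evaluate $Q$ in polynomial time. Try all assignments of its variables to constants or to children $v$, and consult $M_0$ and item 4.

For inclusion, whether $E'$ is better than $E$ depends only on the truth of $E'_i\subseteq E_i$ and $E_i\subseteq E'_i$ in each part, for each level $i$. The *extended profile* of a piece consists of its profile and the set of all pairs

(profile of a piece at the same node, outcome of these comparisons with that piece).

The realizable extended profiles form a finite table independent of $D$, which we build into the algorithm. To refute entailment, guess a root selection and extended profiles describing a solution that falsifies $Q$. Then check universally that no root selection, together with one pair from each guessed set, describes a better solution. Thus non-entailment is in $\Sigma_2^p$.

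For counting, tabulate for each profile the componentwise minimal costs of its pieces, excluding cases in $J_v$. There are finitely many, by Dickson's lemma for $(\mathbb N\cup\{\infty\})^k$, and they suffice for minimizing cost. Each coordinate of a resulting total is polynomially bounded or infinite. As $k$ is fixed, there are polynomially many possible totals. For each, ask an NP oracle whether a solution of at most that cost exists, and whether one falsifying $Q$ exists. These nonadaptive queries decide entailment.

For the named semantics, allow only pieces whose cases are named.

**Hardness for inclusion.** Take a formula $\forall X\exists Y\phi$ with $\phi$ in 3-CNF, and use its literals as constants. The database contains $Slot(l)$ for all literals, $Opp(l,\bar l)$ for complementary pairs, $Y(l)$ for literals over $Y$, and $Cl(l_1,l_2,l_3)$ for clauses. The rules are $\rho$ and the following, with arbitrary keys:

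$$
\begin{gathered}
Opp(x,y),On(x),On(y)\to\bot,\qquad Opp(x,y),On(x),On(y)\to q,\\
Y(x),On(x)\to Go,\qquad Y(x),On(x)\to q,\\
Cl(x,y,z),Go,\neg On(x),\neg On(y),\neg On(z)\to\bot .
\end{gathered}
$$

For a set $U$ of literals, let $E_U=\{\rho[l]:l\notin U\}$. This set is admissible exactly when $U$ is consistent and either contains no $Y$-literal or meets every clause.

Suppose a repair has a stable model without $q$. As before, the rules for $q$ have no exceptions. So the set $U$ of literals that are on is consistent and contains only $X$-literals. The repair contains the admissible set $E_U$ and hence equals it.

For such $U$, the set $E_U$ is minimal exactly when $U$ is a total assignment to $X$ with no extension satisfying $\phi$; here we assume $Y\neq\emptyset$. Its stable model lacks $q$. Therefore $q$ is entailed exactly when $\forall X\exists Y\phi$ is true.

**Hardness for counting.** Deciding whether a vertex $c$ belongs to every maximum independent set of a graph is $\Theta_2^p$-hard (Lopatenko and Bertossi 2007). Make each vertex a slot, and store each edge in two relations $Edge_1$ and $Edge_2$. Use $\rho$ and the two constraints $Edge_j(x,y),On(x),On(y)\to\bot$, each with key $\{x,y\}$.

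If both ends of an edge are on, two constraint cases must be deleted, and replacing them by one case of $\rho$ is cheaper. Hence the repairs correspond to the minimum vertex covers. So $On(c)$ is entailed exactly when $c$ belongs to every maximum independent set. ∎

| Preference | Exceptions | Data | Combined | Bounded arity, atomic query |
|---|---|---|---|---|
| $\le,\le_P,\le_w$ | named or unrestricted | $\Theta_2^p$ | 2ExpTime | ExpTime |
| $\subseteq,\subseteq_P$ | named | $\Pi_2^p$ | 2ExpTime | ExpTime |
| $\subseteq,\subseteq_P$ | unrestricted | $\Pi_2^p$ | **3ExpTime** | **2ExpTime** |

*Table 1: Query answering for guarded normal rules with keys and safe queries. All entries are completeness results. The last column assumes a fixed arity bound of at least three.*

## 5 Related Work and Conclusions

The framework and its five preferences are taken from Wan et al. (2016). Repairing existential rules by deleting instances is due to Eiter, Lukasiewicz, and Predoiu (2016), who analyzed negation-free rules. We claim no novelty for that idea, or for the negation-free special cases of the named semantics. Reasoning with maximal consistent sets of instances goes back at least to Poole (1988), whose parameterized names for defaults resemble our keys. To our knowledge, the 3ExpTime bounds for rule repairs and the separation of inclusion from counting are new.

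Exceptions on unnamed objects are a known difficulty in other formalisms. Baader and Hollunder (1995) proved undecidability for skolemized open defaults over a description logic and restricted defaults to named individuals. Bozzato, Eiter, and Serafini (2021) analyzed defeasible DL-Lite with exceptions on named individuals and discussed the unnamed case. Lutz and Manière (2024) showed that circumscription in the guarded fragment is Tower-complete. There, existential witnesses may coincide, whereas distinct Skolem terms are distinct here. Bienvenu, Bourgaux, and Jean (2024) count violations of description logic axioms in classical interpretations, which is the closest analogue of our counting preferences.

Our upper bounds build on the tree shape of guarded stable models (Gottlob et al. 2021) and on the use of two-way automata for guarded logics (Grädel and Walukiewicz 1999). Using minimality to carry out a universal check is in the spirit of saturation (Eiter and Gottlob 1995).

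We have shown that the 2ExpTime bound for guarded rule repairs extends to arbitrary exceptions under counting, and to named exceptions under all five preferences. It fails, by exactly one exponential, for inclusion-minimal exceptions to a single unary rule. We have not treated R-acyclic rule sets, the other class studied by Wan et al.
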